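\documentclass[aps,prx,onecolumn,notitlepage,amsmath,amssymb]{revtex4-1}
\usepackage{bm,amsthm,mathtools}

\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{example}{Example}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cL}{\mathcal{L}}

\begin{document}

\title{Quantifying the limits of synergy under noisy observation\\
via channel capacity and dispersion}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
This article determines the range of the O-information when each of $n$
finite-valued variables is read through an independent use of a fixed channel
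with finitely many outputs. If the channel has capacity $\kappa$ and dispersion
$V>0$, the least O-information of the readings, over all joint distributions of
the variables, is $-n\kappa+2\sqrt{Vn\ln n}+O(\sqrt{n/\ln n})$. We prove the
lower bound by a transport argument, match it with ground states of pairwise
Hamiltonians, and show that the order of the remainder is exact for some
channels. The greatest O-information is $n\kappa-2H_*+o(1)$, where $H_*$ is the
least entropy of a capacity-achieving input. Noise of positive dispersion thus
breaks the symmetry between the extremes of synergy and redundancy. Finally, we
apply the results to flipped and missing readings. For flip probabilities
between $0.111$ and $1/2$, the large binary systems whose readings are the most
synergistic are themselves redundancy-dominated.
\end{abstract}

\maketitle

\section{Introduction}

High-order interdependencies are usually measured on imperfect data. Spikes are
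missed, states are misclassified, and the statistics available to the analyst
belong to the readings of a system. To judge whether a measured amount of
synergy is large, one needs to know how much of it any system could display
through the same instrument.

A widely used measure in such analyses is the \textit{O-information} $\Omega$ of
Rosas, Mediano, Gastpar and Jensen~\cite{rosas}, which had appeared under
another name in Ref.~\cite{james}. Negative values indicate that synergy
dominates, and positive values that redundancy does. Its scale is set by the
bound $|\Omega|\le(n-2)\ln q$ for $n$ variables with $q$ states. For bits, the
copy is the only maximiser and the \texttt{xor} the only minimiser, up to
relabelling of states~\cite[Lemma~3 and Proposition~2]{rosas}. It is also known
that pairwise interactions can produce synergy~\cite{matsuda,caprioglio}, that
the mean O-information of Dirichlet-random binary distributions decreases
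linearly in $n$~\cite{liardi}, and, from simulations, that dynamical noise can
enhance high-order structure~\cite{orio}.

These results leave open how much synergy can survive observation noise. The
\texttt{xor} is a poor guide, since any fixed flip probability makes its
O-information exponentially small in $n$. A better guide comes from coding
theory. The outputs of capacity-achieving codes are close to independent in
normalised relative entropy~\cite{shamai,pv}, and yet a typical symbol of a good
code can be inferred from the noisy versions of the others~\cite{peleg}. These
are the two features that make $\Omega$ negative, which suggests that channel
capacity is the right limit.

This paper confirms that suggestion and finds how closely the limit can be
approached. For every finite memoryless channel of capacity $\kappa$ and
dispersion $V>0$, the extreme values of the O-information of $n$ readings are
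\[
-n\kappa+2\sqrt{Vn\ln n}+O\big(\sqrt{n/\ln n}\big)
\qquad\text{and}\qquad n\kappa-2H_*+o(1),
\]
where $H_*$ is the least entropy of a capacity-achieving input. The main
contribution is the lower bound in the first formula. It holds for arbitrary
joint distributions, including those that cannot be decoded as a block, and it
allows channels with forbidden transitions or with several optimal inputs. We
are not aware of an earlier determination of either extreme.

Section~\ref{sec:fund} fixes the setting, Section~\ref{sec:range} states the
main results, and Section~\ref{sec:under} presents the tools behind the lower
bound. Section~\ref{sec:rel} discusses links with statistical mechanics and
coding theory, Section~\ref{sec:case} treats flipped and missing readings, and
Section~\ref{sec:concl} concludes. The longer proofs are in the appendices.

\section{Fundamentals}\label{sec:fund}

\subsection{Systems and their readings}

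Logarithms are natural, $D$ denotes relative entropy, $h$ is the binary entropy
function, and $u_+=\max\{u,0\}$. A \textit{system} is a random vector
$\bm X^n=(X_1,\dots,X_n)$ with an arbitrary distribution on $\cX^n$, where $\cX$
is finite and $|\cX|\ge2$. A \textit{channel} $W$ assigns to each $a\in\cX$ a
distribution $W_a$ on a finite set $\cY$. Given $\bm X^n=\bm x$, the
\textit{readings} $\bm Y^n$ have the product distribution
\[
\mu_{\bm x}=W_{x_1}\otimes\dots\otimes W_{x_n}.
\]
We assume that the $W_a$ are distinct and that every output is possible under
some input. This loses nothing, as identical inputs can be merged and impossible
outputs deleted. The channel is fixed, and constants implicit in $O(\cdot)$
depend on it alone.

Write $\bm Y^{\bm\gamma}$ for the readings with indices in a set $\bm\gamma$,
and $\bm Y^n_{-i}$ for all readings but the $i$-th. The total correlation,
binding entropy and O-information are~\cite{rosas}
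\[
C(\bm Y^n)=\sum_{i=1}^nH(Y_i)-H(\bm Y^n),\qquad
B(\bm Y^n)=H(\bm Y^n)-\sum_{i=1}^nH(Y_i|\bm Y^n_{-i}),\qquad \Omega=C-B .
\]
Both $C$ and $B$ are non-negative.

\begin{definition}
$\Omega_n^{\min}$ and $\Omega_n^{\max}$ are the minimum and the maximum of
$\Omega(\bm Y^n)$ over all distributions of $\bm X^n$.
\end{definition}

\begin{example}
Read the $n$-bit \texttt{xor}, $n\ge3$, with each bit flipped with probability
$\eta\in(0,1/2)$. Any $n-1$ readings are independent fair bits, and the parity
of all $n$ has bias $(1-2\eta)^n$. Hence
$\Omega(\bm Y^n)=-(n-2)\big[\ln2-h\big(\tfrac{1-(1-2\eta)^n}{2}\big)\big]$,
which tends to zero exponentially fast.
\end{example}

\subsection{Capacity and dispersion}

For a distribution $p$ on $\cX$, let $pW$ be the output distribution and
$I_W(p)$ the mutual information across one use of the channel. The
\textit{capacity} is $\kappa=\max_pI_W(p)$, and $\Pi$ denotes the set of
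maximisers. All $P\in\Pi$ have the same output distribution $Q$, and
$\delta(a)\coloneqq\kappa-D(W_a\|Q)\ge0$ for every
$a$~\cite[Sec.~4.5]{gallager}. In particular, $Q$ has full support. Expanding
the logarithms gives, for every $p$,
\begin{equation}\label{eq:gap}
\kappa-I_W(p)=\sum_ap(a)\delta(a)+D(pW\|Q).
\end{equation}
Let $v(a)$ be the variance of $\ln[W_a(Y)/Q(Y)]$ when $Y\sim W_a$. We set
\[
V=\min_{P\in\Pi}\sum_aP(a)v(a),\qquad H_*=\min_{P\in\Pi}H(P).
\]
The first quantity is the \textit{dispersion} that governs coding at small error
probability~\cite{strassen,ppv}.

\subsection{The distance to the two extremes}

The O-information of the readings is determined by the three quantities
\[
\cI=I(\bm X^n;\bm Y^n),\qquad \cJ=\sum_{i=1}^nI(X_i;Y_i),\qquad
\cR=\sum_{i=1}^nI(X_i;Y_i|\bm Y^n_{-i}).
\]
We call $\cR$ the \textit{residual information}. It adds up what each reading
reveals about its own variable once the other readings are known.

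\begin{lemma}\label{lem:id}
One has $C(\bm Y^n)=\cJ-\cI$ and $B(\bm Y^n)=\cI-\cR$. Consequently,
\begin{align}
\Delta\coloneqq n\kappa+\Omega(\bm Y^n)&=(n\kappa-\cJ)+2C(\bm Y^n)+\cR,\label{eq:low}\\
n\kappa-\Omega(\bm Y^n)&=(n\kappa-\cJ)+2B(\bm Y^n)+\cR,\label{eq:high}
\end{align}
where every term on the right is non-negative. Moreover,
\begin{equation}\label{eq:sand}
(n\kappa-\cI)+\cR\le\Delta\le2(n\kappa-\cI)+\cR .
\end{equation}
\end{lemma}

\begin{proof}
The formulas for $C$ and $B$ follow from
$H(\bm Y^n|\bm X^n)=\sum_iH(Y_i|X_i)$ and
$H(Y_i|X_i,\bm Y^n_{-i})=H(Y_i|X_i)$. Thus $\Omega=\cJ-2\cI+\cR$, and the rest
follows from $\cI\le\cJ\le n\kappa$.
\end{proof}

\section{The range of the O-information under noise}\label{sec:range}

\subsection{The extreme values}

Lemma~\ref{lem:id} gives $|\Omega(\bm Y^n)|\le n\kappa$, and its two identities
differ only in the exchange of $C$ and $B$. The two ends of the range
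nevertheless behave differently. The next proposition is our main result.

\begin{proposition}\label{prop:min}
If $V>0$, then as $n\to\infty$
\begin{equation}\label{eq:main}
\Omega_n^{\min}=-n\kappa+2\sqrt{Vn\ln n}+O\big(\sqrt{n/\ln n}\big).
\end{equation}
If $V=0$, then $\Omega_n^{\min}=-n\kappa+O(\ln n)$. Both statements remain true
if $\bm X^n$ is required to be uniform on the ground states of a Hamiltonian
with only one- and two-variable terms.
\end{proposition}

\begin{proof}
See Appendix~\ref{app:lower} for the lower bound and Appendix~\ref{app:constr}
for the construction.
\end{proof}

\begin{proposition}\label{prop:max}
For any value of $V$, one has $\Omega_n^{\max}=n\kappa-2H_*+o(1)$. This is
attained, up to $o(1)$, by $n$ copies of one variable whose distribution has
least entropy in $\Pi$.
\end{proposition}

\begin{proof}
See Appendix~\ref{app:max}.
\end{proof}

A noiseless channel with $q$ states has $\kappa=H_*=\ln q$ and $V=0$, and by
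Ref.~\cite{rosas} both extremes lie at distance $2\ln q$ from $\pm n\kappa$.
When $V>0$ the distance stays bounded at the redundant end, while at the
synergistic end it grows faster than $\sqrt n$.

\subsection{Characterising the most synergistic readings}

To leading order, the minimisers are the systems that act as capacity-achieving
codes in the following sense.

\begin{corollary}\label{cor:codes}
A sequence of systems has $\Omega(\bm Y^n)=-n\kappa+o(n)$ if and only if
\begin{enumerate}
\item $I(\bm X^n;\bm Y^n)=n\kappa-o(n)$, and
\item $X_i$ can be guessed from $\bm Y^n_{-i}$ with an error probability whose
average over $i$ tends to zero.
\end{enumerate}
If these conditions hold and $\Pi$ consists of a single distribution $P$, then
the system itself satisfies
\begin{equation}\label{eq:hidden}
\Omega(\bm X^n)=n\,[H(P)-2\kappa]+o(n).
\end{equation}
\end{corollary}

\begin{proof}
See Appendix~\ref{app:max}.
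\end{proof}

\section{Understanding the lower bound}\label{sec:under}

By Eq.~\eqref{eq:low}, a very negative O-information requires readings that are
nearly independent and that leave little residual information. This section
develops the tools that quantify the conflict between these requirements.

\subsection{Two log-likelihood ratios}

Let $p_{\bm Y}$ be the distribution of $\bm Y^n$ and $Q_i$ that of $Y_i$. We
compare $p_{\bm Y}$ with the product distribution
$\tilde Q=\bigotimes_i\tilde Q_i$, where $\tilde Q_i=(Q_i+Q)/2$. Convexity and
Eq.~\eqref{eq:gap} give
$2D(Q_i\|\tilde Q_i)\le D(Q_i\|Q)\le\kappa-I(X_i;Y_i)$. Since
$D(p_{\bm Y}\|\tilde Q)=C(\bm Y^n)+\sum_iD(Q_i\|\tilde Q_i)$,
Eq.~\eqref{eq:low} implies
\begin{equation}\label{eq:ref}
\Delta\ge2D(p_{\bm Y}\|\tilde Q)+\cR .
\end{equation}
For $\bm x$ of positive probability and $\bm y$ in the support of $\mu_{\bm x}$,
define
\begin{equation}\label{eq:SGL}
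S_{\bm x}(\bm y)=\sum_{i=1}^n\ln\frac{W_{x_i}(y_i)}{\tilde Q_i(y_i)},\qquad
G_{\bm x}(\bm y)=\ln\frac{\mu_{\bm x}(\bm y)}{p_{\bm Y}(\bm y)},\qquad
L(\bm y)=\ln\frac{p_{\bm Y}(\bm y)}{\tilde Q(\bm y)}
=S_{\bm x}(\bm y)-G_{\bm x}(\bm y).
\end{equation}
Under $\mu_{\bm x}$ the terms of $S_{\bm x}$ are independent. They lie in an
interval of length
\begin{equation}\label{eq:beta}
\beta=\ln\frac{2}{w\,\min_bQ(b)},
\end{equation}
where $w$ is the smallest positive entry of $W$. Let $\sigma_{\bm x}^2$ be the
variance of $S_{\bm x}$ under $\mu_{\bm x}$. For a system near the synergistic
extreme, this variance is rarely much smaller than $nV$.

\begin{lemma}\label{lem:var}
For every system with $n\ge2$,
$\;\E\,(nV-\sigma_{\bm X^n}^2)_+=O\big(\sqrt{n(\Delta+\ln n)}\big)$.
\end{lemma}

\begin{proof}
See Appendix~\ref{app:var}.
\end{proof}

In contrast, $G_{\bm x}$ responds weakly to the noise when $\cR$ is small. For a
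product distribution $\mu=\bigotimes_i\mu_i$ and a function $F$ on its support,
put
\[
\|\nabla F\|_\mu=\sum_{i=1}^n\sum_{\bm y,b}\mu(\bm y)\mu_i(b)\,
\big|F(\bm y^{i\to b})-F(\bm y)\big| ,
\]
where $\bm y^{i\to b}$ is $\bm y$ with its $i$-th entry replaced by $b$. Let
$d=\min_{a\ne a'}\|W_a-W_{a'}\|_1>0$ and $A=2+32/d^2$.

\begin{lemma}\label{lem:grad}
Every system has the following properties.
\begin{itemize}
\item[(A)] If $i\notin\bm\gamma$, then $X_i$ can be guessed from
$\bm Y^{\bm\gamma}$ with error probability at most
$8d^{-2}I(X_i;Y_i|\bm Y^{\bm\gamma})$.
\item[(B)] $\E\,\|\nabla G_{\bm X^n}\|_{\mu_{\bm X^n}}\le A\,\cR$.
\end{itemize}
\end{lemma}

\begin{proof}
See Appendix~\ref{app:grad}.
\end{proof}

\subsection{Transporting the noise to its tail}

The last tool shifts a sum of independent variables by almost $z$ standard
deviations, while controlling the effect on every other function.

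\begin{lemma}\label{lem:flow}
Let $\mu=\bigotimes_{i=1}^n\mu_i$ be a product distribution with finite support.
Let $\Xi(\bm y)=\sum_i\xi_i(y_i)$ have variance $\sigma^2>0$, where each $\xi_i$
has mean zero and takes values in an interval of length $\beta$. Suppose that
$z\ge1$ and $8\beta z^3\le\sigma$, and put $\theta=6\beta e^{z^2/2}/\sigma$.
Then there is a probability distribution $\nu$ such that
\begin{itemize}
\item[(A)] $\nu\le(1+n\theta)\mu$ pointwise,
\item[(B)] $|\E_\nu F-\E_\mu F|\le\theta\,\|\nabla F\|_\mu$ for every $F$,
\item[(C)] $\E_\nu\Xi\ge(z-1/z)\,\sigma$.
\end{itemize}
\end{lemma}

\begin{proof}
See Appendix~\ref{app:flow}.
\end{proof}

Appendix~\ref{app:lower} combines the lemmas as follows. When $\sigma^2$ is of
order $n$, a small constant $\theta$ corresponds to $z^2=\ln n+O(1)$. The
transport then lowers the mean of $S_{\bm x}$ by about $\sqrt{Vn\ln n}$, and on
average it moves the mean of $G_{\bm x}$ by at most $\cR/2$. By property (A),
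the mean of $L=S_{\bm x}-G_{\bm x}$ cannot end far below zero. Its initial
value $D(p_{\bm Y}\|\tilde Q)$ must therefore be at least about
$\sqrt{Vn\ln n}-\cR/2$, which is what Eq.~\eqref{eq:ref} requires.

\section{Relationship with statistical mechanics and coding theory}\label{sec:rel}

\subsection{Interaction order}

In the random spin ensembles simulated in Ref.~\cite{rosas}, $\Omega$ decreases
as the order of the Hamiltonian grows. For the extreme value under noise, and at
the precision of Proposition~\ref{prop:min}, order two already suffices. Our
systems are uniform on the zeros of
\begin{equation}\label{eq:ham}
\mathcal H(\bm x)=\Big(\sum_{i=1}^ng_i(x_i)-s\Big)^2
+\sum_{a\in\cX}\Big(\sum_{i=1}^n\one\{x_i=a\}-n_a\Big)^2
\end{equation}
for suitable integers $g_i(a)$, $s$ and $n_a$. For spins, the first square is a
number-partitioning Hamiltonian~\cite{mertens}. The coefficients may be
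exponentially large in $n$, and their existence is shown by averaging.

\subsection{Codes of finite length}

The term $-n\kappa$ is what Lemma~\ref{lem:id} and
Refs.~\cite{shamai,pv,peleg} lead one to expect. The next term is twice the
back-off from capacity of an optimal code with block error probability about
$n^{-1/2}$~\cite{strassen,ppv,altug}. The converses in those works concern block
errors, however, while the O-information charges for uncertainty one variable at
a time. For instance, about $\sqrt n$ independent variables can be appended to a
system, each adding only $\kappa$ to $\Delta$, and over a channel without zeros
they make block decoding fail with probability tending to one. The lower bound
therefore needs a different argument.

That argument draws on several earlier ideas. Tilting the channel is the device
behind the sphere-packing bound~\cite{sgb}. Area theorems express the response
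of $\cI$ to a change of channel through posteriors that leave out one
reading~\cite{akt,mmru}. Polyanskiy and Verd\'u~\cite{pv} used single-coordinate
differences of $\ln p_{\bm Y}$ to bound the variance of $G_{\bm x}$ by $O(n)$
for channels without zeros. Here the differences of $G_{\bm x}$ are bounded by
$\cR$, and the tilting is realised as a flow that is stopped at a level set. The
construction uses the classical methods of random binning~\cite{cover} and
threshold decoding~\cite{shannon}.

\section{Case study: flipped and missing readings}\label{sec:case}

\subsection{Flipped bits}

If each bit is flipped with probability $\eta\in(0,1/2)$, the only optimal input
is the fair bit, $\kappa=\ln2-h(\eta)$, and
$V=\eta(1-\eta)\ln^2\frac{1-\eta}{\eta}$. Hence
\[
\Omega_n^{\min}=-n\kappa+2\sqrt{\eta(1-\eta)\,n\ln n}\;\ln\frac{1-\eta}{\eta}
+O\big(\sqrt{n/\ln n}\big),\qquad
\Omega_n^{\max}=n\kappa-2\ln2+o(1).
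\]
By Eq.~\eqref{eq:hidden}, every sequence of systems with
$\Omega(\bm Y^n)=\Omega_n^{\min}+o(n)$ has
\[
\Omega(\bm X^n)=n\,[2h(\eta)-\ln2]+o(n).
\]
The bracket is positive when $\eta>0.1100\ldots$. Beyond this noise level, every
large system whose readings are maximally synergistic is redundancy-dominated,
by an amount proportional to $n$.

\subsection{Missing values}

Suppose now that $|\cX|=q$ and that each reading is blank with probability
$\eta\in(0,1)$ and correct otherwise. Then $\kappa=(1-\eta)\ln q$ and
$V=\eta(1-\eta)\ln^2q$. Let $N$ be binomial with parameters $n$ and $1-\eta$,
and set
\[
\omega_r=\E\big[(N-2r)\,\one\{N>r\}\big],\qquad r=1,\dots,n .
\]

\begin{proposition}\label{prop:erasure}
For this channel, $\Omega_n^{\min}\ge(\ln q)\min_r\omega_r$, with equality if
$q\ge n$ is a prime power. Moreover, for fixed $q$ and $\eta$,
\begin{equation}\label{eq:third}
\Omega_n^{\min}\ge-n\kappa+2\sqrt{Vn\ln n}
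+\Big[2+\ln\frac{1-\eta}{8\pi\eta}+o(1)\Big]\sqrt{\frac{Vn}{\ln n}} .
\end{equation}
\end{proposition}

\begin{proof}
See Appendix~\ref{app:erasure}.
\end{proof}

The constant in the bracket is positive for $\eta\le1/5$, so the order of the
remainder in Eq.~\eqref{eq:main} cannot be improved in general. For prime powers
$q\ge n\ge4$, the proposition also shows how little noise displaces the
noiseless minimiser. A single parity check has O-information $\omega_{n-1}\ln q$,
and $\omega_{n-2}<\omega_{n-1}$ as soon as $\eta>2/[(n-1)(n-2)]$.

\section{Conclusion}\label{sec:concl}

For readings taken through a fixed finite memoryless channel, the capacity is
the sharp limit on both net synergy and net redundancy per variable. Copies come
within a constant of the redundant limit. When the dispersion is positive, no
system comes closer than $(2+o(1))\sqrt{Vn\ln n}$ to the synergistic limit, and
suitable error-correcting codes come that close.

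Some questions remain. For $V=0$ we have only shown that the gap is $O(\ln n)$,
and for $V>0$ we have not found the coefficient of $\sqrt{n/\ln n}$. The proofs
also use the finiteness of the alphabets, so continuous variables with Gaussian
noise are not covered.

\appendix

\section{Proof of Lemma~\ref{lem:var}}\label{app:var}

\begin{proof}
By Eq.~\eqref{eq:gap}, $V$ is the minimum of $\sum_ap(a)v(a)$ subject to the
linear constraints $p\ge0$, $pW=Q$ and $\sum_ap(a)\delta(a)=0$. Linear
programming duality provides $f:\cY\to\mathbb R$ and $\lambda\in\mathbb R$ with
\[
\sum_bQ(b)f(b)=V,\qquad v(a)\ge\sum_bW_a(b)f(b)+\lambda\delta(a)
\quad\text{for all }a .
\]
Average this inequality over any distribution $p$. Equation~\eqref{eq:gap},
Pinsker's inequality $\|pW-Q\|_1^2\le2D(pW\|Q)$ and the bound
$\kappa-I_W(p)\le\kappa$ give
\begin{equation}\label{eq:lp}
\sum_ap(a)v(a)\ge V-K\sqrt{\kappa-I_W(p)} ,
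\end{equation}
where $K$ denotes a sufficiently large constant depending on $W$.

Let $\hat p$ be the empirical distribution of the entries of $\bm X^n$. The map
$Q'\mapsto\Var_{W_a}[\ln(W_a/Q')]$ is smooth, hence Lipschitz, on the compact
convex set of distributions $Q'\ge Q/2$. Together with Eq.~\eqref{eq:lp}, this
yields
\begin{equation}\label{eq:sig}
(nV-\sigma_{\bm X^n}^2)_+\le Kn\sqrt{\kappa-I_W(\hat p)}+K\sum_i\|Q_i-Q\|_1 .
\end{equation}
Since $\sum_iD(Q_i\|Q)\le n\kappa-\cJ\le\Delta$, the inequalities of Pinsker and
Cauchy--Schwarz bound the last sum by $\sqrt{2n\Delta}$.

Conditionally on $\hat p=p$, the distributions of $X_1,\dots,X_n$ average to
$p$. The inequality $\cI\le\cJ$ for the conditioned system and the concavity of
$I_W$ give $I(\bm X^n;\bm Y^n|\hat p=p)\le nI_W(p)$. As $\hat p$ takes at most
$(n+1)^{|\cX|}$ values,
\[
\cI\le|\cX|\ln(n+1)+n\,\E I_W(\hat p).
\]
By Eq.~\eqref{eq:sand}, it follows that
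$n\,\E[\kappa-I_W(\hat p)]\le\Delta+|\cX|\ln(n+1)$. Taking expectations in
Eq.~\eqref{eq:sig} and applying Jensen's inequality finishes the proof.
\end{proof}

\section{Proof of Lemma~\ref{lem:grad}}\label{app:grad}

\begin{proof}
Let $p$ be a distribution on $\cX$ and $\rho=pW$. The triangle inequality and
Pinsker's inequality give
\begin{equation}\label{eq:gini}
d^2\sum_ap(a)[1-p(a)]\le\sum_{a,a'}p(a)p(a')\|W_a-W_{a'}\|_1^2
\le4\sum_ap(a)\|W_a-\rho\|_1^2\le8I_W(p).
\end{equation}
Given $\bm Y^{\bm\gamma}$ with $i\notin\bm\gamma$, the pair $(X_i,Y_i)$ has
distribution $p(a)W_a(b)$, where $p$ is the posterior of $X_i$. The mean of
$I_W(p)$ is then $I(X_i;Y_i|\bm Y^{\bm\gamma})$. Since
$1-\max_ap(a)\le\sum_ap(a)[1-p(a)]$, averaging Eq.~\eqref{eq:gini} proves (A).

For (B), note that $|u|=u+2(-u)_+$. For $p(a)>0$, the inequality $\ln u\le u-1$
and the bound $\rho\ge p(a)W_a$ show that
\[
\sum_{b:W_a(b)>0}W_a(b)\Big(\ln\frac{\rho(b)}{W_a(b)}\Big)_+
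\le\sum_b\big(\rho(b)-W_a(b)\big)_+=\sum_b\big(W_a(b)-\rho(b)\big)_+\le1-p(a).
\]
Combined with Eq.~\eqref{eq:gini}, this gives
\begin{equation}\label{eq:abs}
\sum_{a,b}p(a)W_a(b)\Big|\ln\frac{W_a(b)}{\rho(b)}\Big|\le(1+16/d^2)\,I_W(p),
\end{equation}
where terms of zero weight are omitted. Now $G_{\bm x}(\bm y)$ equals
$\ln[W_{x_i}(y_i)/p_{\bm Y}(y_i|\bm y_{-i})]$ plus a term that does not depend on
$y_i$. Redrawing $y_i$ from $W_{x_i}$ preserves $\mu_{\bm x}$, so
\[
\E\,\|\nabla G_{\bm X^n}\|_{\mu_{\bm X^n}}\le
2\sum_i\E\Big|\ln\frac{W_{X_i}(Y_i)}{p_{\bm Y}(Y_i|\bm Y^n_{-i})}\Big| .
\]
Applying Eq.~\eqref{eq:abs} to the posterior of $X_i$ given $\bm Y^n_{-i}$
bounds the right side by $A\cR$.
\end{proof}

\section{Proof of Lemma~\ref{lem:flow}}\label{app:flow}

\begin{proof}
We work on the support of $\mu$. For $t\ge0$ let
$\Lambda(t)=\ln\E_\mu e^{t\Xi}$ and $\mu^t=e^{t\Xi-\Lambda(t)}\mu$. This is a
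product distribution whose factors satisfy
$e^{-\beta t}\mu_i\le\mu_i^t\le e^{\beta t}\mu_i$. Since a variance is the least
mean squared deviation from a constant,
\begin{equation}\label{eq:Lpp}
e^{-\beta t}\sigma^2\le\Lambda''(t)=\Var_{\mu^t}\Xi\le e^{\beta t}\sigma^2 .
\end{equation}
Put $T=2z/\sigma$. The hypotheses give $\beta T\le1/4$ and
$\beta\sigma^2T^3\le1$. As $\Lambda(0)=\Lambda'(0)=0$,
\begin{equation}\label{eq:Lam}
\Lambda(t)\ge(1-\beta t)\frac{\sigma^2t^2}{2}\ge\frac{\sigma^2t^2}{2}-\frac12
\qquad(0\le t\le T).
\end{equation}

\textit{The flow.} For $\bm y,\bm y'$ that differ exactly in coordinate $i$,
define
\[
\varphi(\bm y,\bm y')=\big(\Xi(\bm y')-\Xi(\bm y)\big)_+
\int_0^T\mu^t(\bm y)\mu_i^t(y_i')\,dt ,
\]
and let $\varphi=0$ on all other pairs. The integrand is symmetric in $\bm y$
and $\bm y'$. The net flow into $\bm y$ is therefore
\begin{equation}\label{eq:cont}
\sum_{\bm y'}\big[\varphi(\bm y',\bm y)-\varphi(\bm y,\bm y')\big]
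=\int_0^T\mu^t(\bm y)\big[\Xi(\bm y)-\Lambda'(t)\big]dt=\mu^T(\bm y)-\mu(\bm y).
\end{equation}

\textit{Stopping the flow.} Let
$\psi(\bm y,\bm y')=\varphi(\bm y,\bm y')\one\{\Xi(\bm y)<z\sigma\}$, and set
\[
\nu(\bm y)=\mu(\bm y)+\sum_{\bm y'}\big[\psi(\bm y',\bm y)-\psi(\bm y,\bm y')\big].
\]
The total mass of $\nu$ is one. The flow only moves towards larger $\Xi$. Hence,
if $\Xi(\bm y)<z\sigma$, all flow into and out of $\bm y$ is retained, and
$\nu(\bm y)=\mu^T(\bm y)$ by Eq.~\eqref{eq:cont}. Otherwise nothing leaves
$\bm y$, and $\nu(\bm y)\ge\mu(\bm y)$. Thus $\nu$ is a probability distribution.

\textit{Estimates.} By Eq.~\eqref{eq:Lam},
\[
\psi(\bm y,\bm y')\le\beta e^{1/4}e^{1/2}\mu(\bm y)\mu_i(y_i')
\int_{-\infty}^\infty e^{z\sigma t-\sigma^2t^2/2}dt
\le\theta\,\mu(\bm y)\mu_i(y_i'),
\]
because the integral equals $\sqrt{2\pi}\,e^{z^2/2}/\sigma$ and
$e^{3/4}\sqrt{2\pi}<6$. As $\mu(\bm y)\mu_i(y_i')=\mu(\bm y')\mu_i(y_i)$, the
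flow into $\bm y'$ is at most $n\theta\mu(\bm y')$, which proves (A). The same
bound and the identity
$\E_\nu F-\E_\mu F=\sum_{\bm y,\bm y'}\psi(\bm y,\bm y')[F(\bm y')-F(\bm y)]$
prove (B).

Finally, $\sigma^2T^2/2=Tz\sigma$, so Eq.~\eqref{eq:Lam} gives
$\nu=\mu^T\le e^{1/2}e^{-T(z\sigma-\Xi)}\mu$ on the set $\{\Xi<z\sigma\}$. Hence
\[
z\sigma-\E_\nu\Xi\le\E_\nu(z\sigma-\Xi)_+\le e^{1/2}\max_{u\ge0}ue^{-Tu}
\le\frac1T\le\frac\sigma z ,
\]
which proves (C).
\end{proof}

\section{Proof of Proposition~\ref{prop:min}: the lower bound}\label{app:lower}

\begin{proof}
If $V=0$, the bound $\Delta\ge0$ of Lemma~\ref{lem:id} suffices. Let $V>0$ and
consider any system. We may assume that $\Delta\le2\sqrt{Vn\ln n}$, as otherwise
there is nothing to prove. With $\beta$ as in Eq.~\eqref{eq:beta} and $n$ large,
define $z>0$ by
\[
\frac{6\beta e^{z^2/2}}{\sqrt{nV/2}}=\frac1{2A}.
\]
Then $z^2=\ln n+O(1)$, and so $z-1/z=\sqrt{\ln n}+O(1/\sqrt{\ln n})$.

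Call $\bm x$ \textit{regular} if $\sigma_{\bm x}^2\ge nV/2$. For regular $\bm x$
and large $n$, Lemma~\ref{lem:flow} applies to $\mu_{\bm x}$ and
$\Xi=\E_{\mu_{\bm x}}S_{\bm x}-S_{\bm x}$, with $\theta\le1/(2A)\le1$. Let
$\nu_{\bm x}$ be the distribution it provides and put
$\bar\sigma_{\bm x}=\sigma_{\bm x}$. For other $\bm x$, put
$\nu_{\bm x}=\mu_{\bm x}$ and $\bar\sigma_{\bm x}=0$. In both cases
Eq.~\eqref{eq:SGL} gives
\begin{equation}\label{eq:drop}
\E_{\mu_{\bm x}}L-\E_{\nu_{\bm x}}L\ge(z-1/z)\,\bar\sigma_{\bm x}
-\frac1{2A}\|\nabla G_{\bm x}\|_{\mu_{\bm x}} .
\end{equation}
We now average over $\bm x$ with the distribution of $\bm X^n$. The average of
$\mu_{\bm x}$ is $p_{\bm Y}$, and $\E_{p_{\bm Y}}L=D(p_{\bm Y}\|\tilde Q)$. The
average $\bar\nu$ of $\nu_{\bm x}$ satisfies $\bar\nu\le(1+n)p_{\bm Y}$, so
\[
\E_{\bar\nu}L=D(\bar\nu\|\tilde Q)-D(\bar\nu\|p_{\bm Y})\ge-\ln(1+n).
\]
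Equation~\eqref{eq:drop} and Lemma~\ref{lem:grad}(B) therefore yield
\[
D(p_{\bm Y}\|\tilde Q)\ge(z-1/z)\,\E\bar\sigma_{\bm X^n}-\cR/2-\ln(1+n).
\]
On inserting this in Eq.~\eqref{eq:ref}, the residual information cancels:
\begin{equation}\label{eq:almost}
\Delta\ge2(z-1/z)\,\E\bar\sigma_{\bm X^n}-2\ln(1+n).
\end{equation}

For every $\bm x$,
\[
\bar\sigma_{\bm x}\ge\sqrt{nV}-\frac{2(nV-\sigma_{\bm x}^2)_+}{\sqrt{nV}} .
\]
Indeed, the right side is negative if $\bm x$ is not regular, and otherwise one
can use $\sqrt u\ge1-(1-u)_+$ with $u=\sigma_{\bm x}^2/(nV)$. By
Lemma~\ref{lem:var} and the assumption on $\Delta$, it follows that
$\E\bar\sigma_{\bm X^n}\ge\sqrt{nV}-O((n\ln n)^{1/4})$.
Equation~\eqref{eq:almost} becomes
\[
\Delta\ge2\sqrt{Vn\ln n}-O\big(\sqrt{n/\ln n}\big)-O\big(n^{1/4}\ln^{3/4}n\big),
\]
and the last term is absorbed by the preceding one.
\end{proof}

\section{Proof of Proposition~\ref{prop:min}: the construction}\label{app:constr}

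\begin{proof}
Let $P\in\Pi$ attain $V$. Choose integers $n_a$ with sum $n$ and
$|n_a-nP(a)|<1$, so that $n_a=0$ outside the support of $P$. Let $\cT$ be the
set of words in which each $a$ occurs $n_a$ times. All these words have the same
probability $\alpha$ under $P^{\otimes n}$, with $-\ln\alpha=nH(P)+O(1)$.
Stirling's formula gives $\ln|\cT|=-\ln\alpha+O(\ln n)$. Let $\bm X^n$ be uniform
on $\cT$.

\textit{A tail estimate.} For $\bm x\in\cT$, consider under $\mu_{\bm x}$ the
variable
\[
\Xi=n\kappa-\sum_{j=1}^n\ln\frac{W_{x_j}(Y_j)}{Q(Y_j)} .
\]
It has mean zero, because $\delta$ vanishes on the support of $P$. Its variance
is $\sigma^2=\sum_an_av(a)=nV+O(1)$. Each logarithm is at most $\beta$ and lies
in an interval of length $\beta$. Put $z=\sqrt{\ln n}$ and
$\varepsilon=\Prob\{\Xi>z\sigma\}$, which is the same for all $\bm x\in\cT$. If
$V=0$, then $\sigma=0$ and $\varepsilon=0$.

If $V>0$, take $t=z/\sigma$ and use the notation of Appendix~\ref{app:flow}:
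\[
\varepsilon=e^{\Lambda(t)-z^2}\,
\E_{\mu^t}\big[e^{-t(\Xi-z\sigma)}\one\{\Xi>z\sigma\}\big].
\]
Equation~\eqref{eq:Lpp} gives $\Lambda(t)\le z^2/2+o(1)$ and
$\Var_{\mu^t}\Xi=(1+o(1))\sigma^2$. By the Berry--Esseen
theorem~\cite[Ch.~V]{petrov}, the distribution function of $\Xi$ under $\mu^t$
is uniformly within $O(\beta/\sigma)$ of the Gaussian one with the same mean and
variance. Every interval of length $1/t=\sigma/z$ thus has probability $O(1/z)$.
Summing over consecutive intervals bounds the expectation by $O(1/z)$, so
\begin{equation}\label{eq:eps}
n\varepsilon=O\big(ne^{-z^2/2}/z\big)=O\big(\sqrt{n/\ln n}\big).
\end{equation}

\textit{Binning.} Set $\tau=n\kappa-z\sigma-\beta$ and
$M=\lceil n^2e^{-\tau}/\alpha\rceil$. Since $H(P)\ge\kappa$, the number being
rounded is at least one for large $n$, and $\ln M=-\tau-\ln\alpha+O(\ln n)$.
Draw the $g_i(a)$ uniformly from $\{1,\dots,M\}$, independently of each other and
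of $(\bm X^n,\bm Y^n)$. Write $g(\bm x)=\sum_ig_i(x_i)$. Two distinct words have
the same value of $g$ with probability at most $1/M$. Let $U$ consist of all the
$g_i(a)$ together with $g(\bm X^n)$. As $g$ takes at most $nM$ values,
\begin{equation}\label{eq:HXU}
H(\bm X^n|U)\ge\ln|\cT|-\ln(nM)=\tau-O(\ln n).
\end{equation}

\textit{Decoding without one reading.} For each $i$, form from $\bm Y^n_{-i}$ the
list
\[
\cL_i=\Big\{\bm x\in\cT:\ \prod_{j\ne i}\frac{W_{x_j}(Y_j)}{Q(Y_j)}\ge e^\tau\Big\}.
\]
The product has mean one when $\bm x$ is drawn from $P^{\otimes n}$, so
$|\cL_i|\le e^{-\tau}/\alpha$. If $\bm X^n\notin\cL_i$ then $\Xi>z\sigma$, so
this has probability at most $\varepsilon$. Let $F_i$ be the indicator that
$\cL_i$ contains some $\bm x\ne\bm X^n$ with $g(\bm x)=g(\bm X^n)$. A union bound
gives $\Prob\{F_i=1\}\le n^{-2}$.

When $F_i=0$, the set $\{\bm x\in\cL_i:g(\bm x)=g(\bm X^n)\}$ is either empty or
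equal to $\{\bm X^n\}$, and it is a function of $(\bm Y^n_{-i},U)$. Conditioning
on $F_i$ therefore gives
\begin{align*}
H(X_i|\bm Y^n_{-i},U)&\le h(n^{-2})+(\varepsilon+n^{-2})\ln|\cX|,\\
H(\bm X^n|\bm Y^n_{-i},U)&\le h(n^{-2})+(\varepsilon+n^{-2})\,n\ln|\cX| .
\end{align*}
Together with Eq.~\eqref{eq:HXU}, these bounds imply
\[
\sum_iI(X_i;Y_i|\bm Y^n_{-i},U)=O(1+n\varepsilon),\qquad
I(\bm X^n;\bm Y^n|U)\ge\tau-O(\ln n+n\varepsilon).
\]

\textit{Choosing a bin.} Given any value of $U$, the vector $\bm Y^n$ is still
obtained from $\bm X^n$ through independent uses of $W$. Applying
Eq.~\eqref{eq:sand} to each conditioned system and averaging, we find a value of
$U$ for which
\[
\Delta\le2z\sigma+O(\ln n+n\varepsilon).
\]
This is $O(\ln n)$ if $V=0$. By Eq.~\eqref{eq:eps}, it is
$2\sqrt{Vn\ln n}+O(\sqrt{n/\ln n})$ if $V>0$. The conditioned system is uniform
on a non-empty set $\{\bm x\in\cT:g(\bm x)=s\}$. This is the set of ground states
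of the Hamiltonian~\eqref{eq:ham}, whose expansion has only one- and two-variable
terms besides a constant.
\end{proof}

\section{Proofs of Proposition~\ref{prop:max} and Corollary~\ref{cor:codes}}\label{app:max}

\begin{proof}[Proof of Proposition~\ref{prop:max}]
For the stated system of copies, $\cJ=n\kappa$ and $\cI\le H_*$. Hence
$\Omega=\cJ-2\cI+\cR\ge n\kappa-2H_*$.

Now consider a maximiser. By Eq.~\eqref{eq:high} and the bound just proved, both
$n\kappa-\cJ$ and $\cI=B(\bm Y^n)+\cR$ are at most $2H_*$. By the same equation,
it suffices to show that $B(\bm Y^n)\ge H_*-o(1)$.

Let $u_k$ be the average of
$I(X_i;Y_i|\bm Y^{\bm\gamma})=H(Y_i|\bm Y^{\bm\gamma})-H(Y_i|X_i)$ over
$|\bm\gamma|=k$ and $i\notin\bm\gamma$. The $u_k$ are non-negative and
non-increasing, and $\sum_{k=0}^{n-1}u_k=\cI$ by the chain rule. For
$m=\lfloor(n-1)/2\rfloor$ this gives $u_m=O(1/n)$. By averaging, there are
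disjoint sets $\{i\},\bm\gamma,\bm\gamma'$ with $|\bm\gamma|=|\bm\gamma'|=m$ and
\[
I(X_i;Y_i|\bm Y^{\bm\gamma})+I(X_i;Y_i|\bm Y^{\bm\gamma'})
+[\kappa-I(X_i;Y_i)]=O(1/n).
\]
Lemma~\ref{lem:grad}(A) and Fano's inequality show that
$H(X_i|\bm Y^{\bm\gamma})$ and $H(X_i|\bm Y^{\bm\gamma'})$ tend to zero. By
compactness, the distribution of $X_i$ approaches $\Pi$, so
$H(X_i)\ge H_*-o(1)$.

The chain rule gives
$\sum_{j\in\bm\gamma}H(Y_j|\bm Y^n_{-j})\le H(\bm Y^{\bm\gamma}|\bm Y^{\bm\gamma^c})$,
and likewise with $\bm\gamma$ and its complement exchanged. Thus
\[
B(\bm Y^n)\ge I(\bm Y^{\bm\gamma};\bm Y^{\bm\gamma^c})
\ge I(\bm Y^{\bm\gamma};\bm Y^{\bm\gamma'})
\ge H(X_i)-H(X_i|\bm Y^{\bm\gamma})-H(X_i|\bm Y^{\bm\gamma'})\ge H_*-o(1).
\qedhere
\]
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:codes}]
By Eq.~\eqref{eq:sand}, $\Delta=o(n)$ is equivalent to the first condition
together with $\cR=o(n)$. If $\cR=o(n)$, the second condition follows from
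Lemma~\ref{lem:grad}(A). Conversely, the second condition, Fano's inequality and
the concavity of $h$ give $\cR\le\sum_iH(X_i|\bm Y^n_{-i})=o(n)$.

The last sum also bounds $H(\bm X^n|\bm Y^n)$ and, by data processing,
$\sum_iH(X_i|\bm X^n_{-i})$. In particular, $H(\bm X^n)=n\kappa+o(n)$. If
$\Pi=\{P\}$, then $\cJ=n\kappa-o(n)$ and compactness imply
$\sum_iH(X_i)=nH(P)+o(n)$. Substituting in
$\Omega(\bm X^n)=\sum_iH(X_i)-2H(\bm X^n)+\sum_iH(X_i|\bm X^n_{-i})$ gives
Eq.~\eqref{eq:hidden}.
\end{proof}

\section{Proof of Proposition~\ref{prop:erasure}}\label{app:erasure}

\begin{proof}
For $0\le k<n$, let $a_k$ be the average of $H(X_i|\bm X^{\bm\gamma})$ over
$|\bm\gamma|=k$ and $i\notin\bm\gamma$, and put $a_n=0$. The numbers
$c_r=a_{r-1}-a_r$ are non-negative and sum to $a_0\le\ln q$. The set of
non-blank positions is independent of $\bm X^n$ and is uniform given its size
$N$. Hence
\[
\cJ=\E[Na_0],\qquad \cI=\E\sum_{k<N}a_k,\qquad \cR=\E[Na_{N-1}],
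\]
where $Na_{N-1}=0$ if $N=0$. Substituting $a_k=\sum_{r>k}c_r$ gives
\[
\Omega(\bm Y^n)=\sum_{r=1}^nc_r\,\E\big[N-2\min\{N,r\}+N\one\{N\le r\}\big]
=\sum_{r=1}^nc_r\omega_r .
\]
Since $\min_r\omega_r\le\omega_n=0$, the first bound follows. If $q\ge n$ is a
prime power, evaluate a uniformly random polynomial of degree less than $r$ at
$n$ distinct points of the field with $q$ elements. Any $r$ of the values are
independent and uniform, and they determine the rest. This Reed--Solomon system
has $c_r=\ln q$, so the bound is attained.

For Eq.~\eqref{eq:third}, write $m=n(1-\eta)$, $s^2=n\eta(1-\eta)$ and
$r=m-zs$. If $z<0$, then
$\omega_r\ge-\E[N\one\{N>m\}]=-(\tfrac12+o(1))m$, which is more than enough.
For $z\ge0$ we use
\[
m+\omega_r=2zs+\E\big[(2r-N)\one\{N\le r\}\big]\ge2zs+r\,\Prob\{N\le r\}.
\]
If $z>2\sqrt{\ln n}$, the first term suffices. Uniformly for
$0\le z\le2\sqrt{\ln n}$, Cram\'er's theorem~\cite[Ch.~VIII]{petrov} gives
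$\Prob\{N\le r\}=(1+o(1))\bar\Phi(z)$, where $\bar\Phi$ is the standard Gaussian
tail. Thus, for some $\epsilon_n\to0$,
\[
m+\omega_r\ge2zs+(1-\epsilon_n)\,m\,\bar\Phi(z).
\]
The right side is convex for $z\ge0$. Its minimum is at the point $z_*$ where
$(1-\epsilon_n)m\,e^{-z_*^2/2}=2s\sqrt{2\pi}$, that is,
\[
z_*^2=\ln n+\ln\frac{1-\eta}{8\pi\eta}+o(1).
\]
Since $\bar\Phi(z)\sim e^{-z^2/2}/(z\sqrt{2\pi})$, the minimum equals
$2s[z_*+(1+o(1))/z_*]$. Expanding $z_*$ and multiplying by $\ln q$ gives
Eq.~\eqref{eq:third}, because $m\ln q=n\kappa$ and $s\ln q=\sqrt{Vn}$.
\end{proof}

\end{document}
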